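\documentclass[lettersize,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{tcolorbox}

\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\be}{\boldsymbol{\epsilon}}

\begin{document}
\title{Pricing Participation: A Short Proof of the Threshold Structure
of Optimal Client Selection in Differentially Private Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server running differentially private federated learning must decide
how often to select each client and how much privacy budget to buy from
it. Xu, Zhang, and Huang showed that the optimum of this non-convex
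problem has a threshold structure. The cheapest client receives all the
excess selection probability, the next clients are selected at the
uniform rate, at most one is selected at a lower rate, and the rest are
excluded. We give a short, self-contained proof of their theorem. We
replace each privacy budget by the price paid per unit of selection
probability. The privacy noise then depends only on the prices, and the
payment is linear in the probabilities. One swap, one partial derivative,
and one shift of probability complete the proof. The argument covers
every optimal solution and allows equal virtual costs.
\end{abstract}

\section{Introduction}
In differentially private federated learning (DP-FL), clients perturb
their gradients before sending them to a server. A larger privacy budget
means less noise, but the client must be paid more for it. The server can
save money by selecting expensive clients less often, at the cost of
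biasing the trained model.

The mechanism JSAM of Xu, Zhang, and Huang \cite{jsam} optimizes the
selection probabilities and privacy budgets of $N$ clients together. It
rests on their main result \cite[Theorem 3]{jsam}, which says that the
optimal probabilities follow a threshold rule in the clients' virtual
costs. This rule is what reduces a problem in $2N$ variables to a search
over three.

The difficulty in proving the rule is that the probability $p_k$ and the
budget $\epsilon_k$ of client $k$ interact through the non-convex noise
term $p_k^2/\epsilon_k^2$. To evaluate a transfer of probability between
two clients, the original proof re-optimizes their budgets and compares
the resulting values. This raises the following question.

\textbf{Question}: \textit{Can the threshold rule be proved without
solving for the privacy budgets?}

It can. If each budget is scaled in proportion to its client's
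probability, a transfer between selected clients does not change the
noise at all.

\subsection{Contributions}
\begin{itemize}
\item \textit{Reformulation by unit prices}: We change variables so that
the bias depends only on the probabilities, the noise depends only on the
prices, and the payment is their inner product.

\item \textit{A short proof of the full theorem}: We derive all four
parts of the threshold rule from one inequality between pairs of selected
clients. The proof consists of Section \ref{sec:prices} and Appendix
\ref{app:main}. It uses no result from the literature.

\item \textit{Budgets and dimension reduction}: The derivative taken in
the proof also gives the optimal budgets and the three-variable problem,
whose objective we correct in two places.
\end{itemize}

\subsection{Related Work}
Two lines of work bear on this paper. Table \ref{tab:comparison} compares
our argument with the only earlier proof of the theorem that we know of.

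\begin{table}[t]
\centering
\caption{Proofs of the Threshold Rule}
\label{tab:comparison}
\begin{tabular}{p{0.25\linewidth}p{0.37\linewidth}p{0.22\linewidth}}
\toprule
\textbf{Claim} & \textbf{Proof in \cite{jsam}} & \textbf{This paper}\\
\midrule
Ordering by virtual cost & Three exchange arguments (Lemma 6)
& One swap\\[3pt]
At most one $p_k>1/N$ & Two KKT cases and a comparison of their values
(Lemma 4) & One derivative and one shift\\[3pt]
At most one $p_k\in(0,1/N)$ & Stated to be analogous (Lemma 5)
& The same shift\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Mechanism Design for Buying Privacy}
Ghosh and Roth \cite{ghosh} studied auctions that compensate individuals
for their loss of differential privacy. Fallah \textit{et al.}
\cite{fallah} used Myerson's approach \cite{myerson} to turn
Bayesian-optimal data acquisition into a pointwise non-convex problem,
and showed that optimal privacy losses are ordered by virtual cost. The
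problem and the theorem considered here are due to \cite{jsam}. The proof
there solves the Karush--Kuhn--Tucker (KKT) conditions of a two-client
problem in two cases. It compares the two values through estimates on
fractional powers and an auxiliary minimization in two variables, and
then orders four classes of clients.

\subsubsection{Optimization over Total Variation Balls}
The threshold shape is familiar from other problems. A linear function is
optimized over an $L_1$ ball of distributions by adding mass to the best
coordinate and removing it from the worst ones; see Jaksch
\textit{et al.} \cite{jaksch} and Charalambous \textit{et al.}
\cite[Theorem IV.1]{tv}. The same shape is extremal for majorization
\cite[Lemma 1]{majorization}. Our shift is the standard exchange argument
for the linear problem, and our swap is the two-term rearrangement
inequality \cite{hlp}.

We add two observations. Unit prices make these elementary moves apply
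directly to the joint problem, with no need to eliminate the budgets or
to use concavity or majorization. Also, optimal prices determine the
probabilities, so a shift that merely does no harm is already a
contradiction.

\section{System Model}
This section recalls the model of \cite{jsam} and the optimization
problem to which the theorem refers.

\subsection{Clients}
The clients form the set $\mathcal{N}=\{1,\dots,N\}$. Client $k$ is
selected with probability $p_k$ and supplies a privacy budget
$\epsilon_k$. Each unit of this budget costs the server $v_k\ge 0$, the
client's \emph{virtual cost}. In \cite{jsam}, $v_k$ is computed from the
client's privacy sensitivity and its prior distribution. Here the $v_k$
may be arbitrary non-negative numbers.

\subsection{Server Cost}
The server's cost is built from the selection bias $d$, the privacy noise
$S$, and the virtual payment $B$:
\begin{equation}\label{eq:terms}
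\begin{gathered}
d=\sum_{k\in\mathcal{N}}\Big|p_k-\frac1N\Big|,\\
S=\sum_{k:p_k>0}\frac{p_k^2}{\epsilon_k^2},\qquad
B=\sum_{k\in\mathcal{N}}v_k\epsilon_k.
\end{gathered}
\end{equation}
We call client $k$ \emph{selected} if $p_k>0$, and set $S=\infty$ if a
selected client has $\epsilon_k=0$. The weight $\eta>0$ and the noise
coefficient $Q>0$ are constants. The following is
\cite[Problem 3]{jsam}.

\begin{tcolorbox}[left=0.5pt,top=0.5pt,bottom=0.5pt]
\begin{problem}[Joint selection and budget design]\label{prob:main}
\begin{align*}
\min_{\bp,\be}\quad & C=\eta\Big(d+\sqrt{d^2+QS}\Big)+B\\
\textup{s.t.}\quad & \sum_{k\in\mathcal{N}}p_k=1,\quad
p_k,\epsilon_k\ge0\quad\forall k\in\mathcal{N}.
\end{align*}
\end{problem}
\end{tcolorbox}

The cost $C$ is strictly increasing in each of $d$, $S$, and $B$.

\begin{proposition}\label{prop:exist}
Problem \ref{prob:main} has an optimal solution if and only if $v_k>0$
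for all $k\in\mathcal{N}$.
\end{proposition}

The routine proof is in Appendix \ref{app:exist}. A statement about
optimal solutions therefore loses nothing by assuming positive virtual
costs, and we do so from now on.

\section{Reformulating the Design Problem}\label{sec:prices}
At an optimum, a selected client has $\epsilon_k>0$, since $C$ is finite.
An unselected client has $\epsilon_k=0$, since its budget only adds to
$B$. We restrict attention to such points and change variables.

\begin{definition}[Unit price]
The unit price of client $k$ is $r_k=v_k\epsilon_k/p_k$ if $p_k>0$, and
$r_k=\infty$ if $p_k=0$.
\end{definition}

For a selected client, $\epsilon_k=r_kp_k/v_k$, so $r_k$ ranges freely
over $(0,\infty)$. With $1/\infty=0$, the noise and the payment in
\eqref{eq:terms} become
\begin{equation}\label{eq:price}
S=\sum_{k\in\mathcal{N}}\frac{v_k^2}{r_k^2},\qquad
B=\sum_{k:p_k>0}r_kp_k.
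\end{equation}
Problem \ref{prob:main} is thus equivalent to minimizing $C$ over
probability vectors $\bp$ and prices $\br\in(0,\infty]^N$ that are finite
exactly for the selected clients. At fixed prices, $S$ is constant and
$B$ is linear in $\bp$.

\section{Solving the Reformulated Problem}
We first state the threshold rule and then give its consequence for the
budgets.

\subsection{Structure of the Optimal Selection}
\begin{theorem}[{Xu, Zhang, and Huang \cite[Theorem 3]{jsam}}]
\label{thm:main}
Let $v_1\le\dots\le v_N$, and let $(\bp,\be)$ be any optimal solution of
Problem \ref{prob:main}. After relabeling clients of equal virtual cost
if necessary, there is an $h\in\mathcal{N}$ such that
\begin{equation}\label{eq:threshold}
p_k\ \begin{cases}
\ge 1/N, & k=1,\\
=1/N, & 1<k<h,\\
\le 1/N, & k=h,\\
=0, & h<k\le N.
\end{cases}
\end{equation}
\end{theorem}

Appendix \ref{app:main} contains the proof. We note three points.
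\begin{itemize}
\item The rule expresses a single fact: if $i<j$ are both selected, then
$p_i\ge1/N\ge p_j$. Otherwise the server could move probability toward
the lower price without adding bias or noise.

\item With distinct virtual costs, no relabeling occurs and every optimum
satisfies \eqref{eq:threshold}. With ties, permuting tied clients
preserves $C$, so for each fixed sorted labeling some optimum satisfies
\eqref{eq:threshold}. Appendix \ref{app:ties} shows that other optima may
need the relabeling.

\item The square root plays no special role. The same proof works for
$C=\Lambda(d,S)+B$ whenever $\Lambda$ is non-decreasing in $d$ and has a
positive partial derivative in $S$ for $S>0$. Only the common factor
$\lambda$ in \eqref{eq:foc} changes.
\end{itemize}

\subsection{Privacy Budgets and Dimension Reduction}
Let $N\ge2$. A probability vector of the form \eqref{eq:threshold} is
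specified by $h\in\{2,\dots,N\}$ and $p_h\in[0,1/N]$, and has
\begin{equation}\label{eq:bias}
p_1=\frac{N+2-h}{N}-p_h,\qquad d=2\Big(p_1-\frac1N\Big).
\end{equation}
Write $\Phi=\sum_{k}(v_kp_k)^{2/3}$.

\begin{corollary}\label{cor:three}
Every optimal solution of Problem \ref{prob:main} satisfies
\begin{equation}\label{eq:budget}
\epsilon_k=\frac{B\,p_k^{2/3}}{\Phi\,v_k^{1/3}}
\qquad\forall k\in\mathcal{N}.
\end{equation}
Up to relabeling ties, the optimal solutions are exactly those given by
\eqref{eq:threshold}, \eqref{eq:bias}, and \eqref{eq:budget} at the
minimizers of
\begin{equation}\label{eq:three}
\eta\Big(d+\sqrt{d^2+Q\Phi^3/B^2}\Big)+B
\end{equation}
over $h\in\{2,\dots,N\}$, $p_h\in[0,1/N]$, and $B>0$.
\end{corollary}

The proof is in Appendix \ref{app:three}. Formula \eqref{eq:budget} is
that of \cite[Theorem 4]{jsam}, evaluated at the optimum. The objective
\eqref{eq:three} corrects \cite[Problem 5]{jsam} in two places.
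\begin{itemize}
\item The bias is written there as $2(p_1-p_h)$, which equals $d$ only
when $p_h=1/N$. For $\bp=(3/4,1/4)$, for example, it gives $1$, whereas
$d=1/2$.
\item The factor $Q$ is missing there.
\end{itemize}
Neither point affects Theorem \ref{thm:main}.

\section{Conclusion}
Measuring compensation per unit of selection probability separates the
privacy noise from the selection rule. In these variables, the threshold
theorem behind JSAM follows from sorting the prices, observing that they
determine the probabilities, and shifting probability toward lower
prices. The sorting step relies on the unbiased selection rule being
uniform, as it is in \cite{jsam}. Finding the order of the prices when
clients hold datasets of different sizes is a natural next question.

\begin{thebibliography}{9}
\bibitem{jsam}
R.~Xu, Y.-J.~A. Zhang, and J.~Huang, ``JSAM: Privacy straggler-resilient
joint client selection and incentive mechanism design in differentially
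private federated learning,'' arXiv:2602.21844, 2026.

\bibitem{ghosh}
A.~Ghosh and A.~Roth, ``Selling privacy at auction,'' in \emph{Proc. ACM
Conference on Electronic Commerce}, 2011. arXiv:1011.1375.

\bibitem{fallah}
A.~Fallah, A.~Makhdoumi, A.~Malekian, and A.~Ozdaglar, ``Optimal and
differentially private data acquisition: Central and local mechanisms,''
arXiv:2201.03968, 2022.

\bibitem{myerson}
R.~B. Myerson, ``Optimal auction design,'' \emph{Mathematics of
Operations Research}, vol.~6, no.~1, pp.~58--73, 1981.

\bibitem{jaksch}
T.~Jaksch, R.~Ortner, and P.~Auer, ``Near-optimal regret bounds for
reinforcement learning,'' \emph{Journal of Machine Learning Research},
vol.~11, pp.~1563--1600, 2010.

\bibitem{tv}
C.~D. Charalambous, I.~Tzortzis, S.~Loyka, and T.~Charalambous,
``Extremum problems with total variation distance and their
applications,'' arXiv:1301.4763, 2013.

\bibitem{majorization}
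M.~Horodecki, J.~Oppenheim, and C.~Sparaciari, ``Approximate
majorization,'' arXiv:1706.05264, 2017.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities},
2nd~ed. Cambridge University Press, 1952, ch.~X.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
Write the optimal solution as $(\bp,\br)$, with $S$ and $B$ given by
\eqref{eq:price}.

\emph{Step 1: The prices are sorted.}
Suppose $v_i<v_j$ and $r_i>r_j$. Swapping $(p_i,r_i)$ with $(p_j,r_j)$
preserves $d$ and $B$ and lowers $S$ by
\[
(v_j^2-v_i^2)(r_j^{-2}-r_i^{-2})>0,
\]
contradicting optimality. After ordering clients of equal virtual cost by
price, we therefore have $r_1\le\dots\le r_N$. The selected clients are
those with finite prices, so they are $1,\dots,m$ for some $m\ge1$.

\emph{Step 2: The prices determine the probabilities.}
At any optimum, $S>0$ and $\partial C/\partial r_k=0$ for every selected
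$k$. That is,
\begin{equation}\label{eq:foc}
p_k=\lambda\,\frac{v_k^2}{r_k^3},\qquad\text{where }
\lambda=\frac{\eta Q}{\sqrt{d^2+QS}}.
\end{equation}
Hence $\bp$ is the vector $(v_k^2/r_k^3)_{k\in\mathcal{N}}$ normalized to
have sum $1$. In particular, two optimal solutions with the same prices
are equal.

\emph{Step 3: Shifting probability.}
We claim that
\begin{equation}\label{eq:pair}
p_i\ge 1/N\ge p_j\qquad\text{whenever } i<j\le m.
\end{equation}
Suppose instead that $p_i<1/N$ or $p_j>1/N$. Keep $\br$ fixed and move a
small amount $t\in(0,p_j)$ of probability from $j$ to $i$. One of
$|p_i-1/N|$ and $|p_j-1/N|$ falls by $t$ and the other rises by at most
$t$, so $d$ does not increase. The noise $S$ is unchanged, and $B$
changes by $t(r_i-r_j)\le0$. This gives a second optimal solution with
the same prices, contradicting Step 2.

If $m\ge2$, then \eqref{eq:pair} gives $p_k\ge1/N$ for $1\le k<m$ and
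$p_k\le1/N$ for $1<k\le m$. This is \eqref{eq:threshold} with $h=m$. If
$m=1$, then $\bp=(1,0,\dots,0)$ and we take $h=\min\{2,N\}$.
\end{proof}

\section{Proof of Proposition \ref{prop:exist}}\label{app:exist}
\begin{proof}
Replacing each $\epsilon_k$ by $\epsilon_k+1/n$ in the denominators of
$S$ gives continuous costs that increase to $C$ as $n\to\infty$. Thus $C$
is lower semicontinuous. It is finite when all budgets are positive. If
all $v_k>0$, its sublevel sets are bounded because $C\ge v_k\epsilon_k$,
so it attains its minimum.

Conversely, suppose $v_i=0$ and $(\bp,\be)$ is optimal. Every selected
client $j$ has $v_j>0$, since otherwise raising $\epsilon_j$ would lower
$C$. Hence $p_i=0$. Choose a selected $j$, give its pair
$(p_j,\epsilon_j)$ to $i$, and give $(0,0)$ to $j$. This preserves $d$
and $S$ and lowers $B$ by $v_j\epsilon_j>0$, a contradiction.
\end{proof}

\section{Proof of Corollary \ref{cor:three}}\label{app:three}
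\begin{proof}
Substituting $r_k=v_k\epsilon_k/p_k$ into \eqref{eq:foc} gives
$\epsilon_k=\lambda^{1/3}p_k^{2/3}v_k^{-1/3}$, which also holds for
unselected clients. Multiplying by $v_k$ and summing gives
$B=\lambda^{1/3}\Phi$, and \eqref{eq:budget} follows.

Each admissible triple $(h,p_h,B)$ defines a feasible point of Problem
\ref{prob:main} through \eqref{eq:threshold}, \eqref{eq:bias}, and
\eqref{eq:budget}. This point has payment $B$ and noise $S=\Phi^3/B^2$,
so its cost is \eqref{eq:three}. By Theorem \ref{thm:main} and
\eqref{eq:budget}, these points include every optimal solution up to
relabeling ties. Since an optimal solution exists, the minimizers
correspond as claimed.
\end{proof}

\section{An Example with Equal Virtual Costs}\label{app:ties}
Take $N=2$, $v_1=v_2=\eta=1$, and $Q=10^4$. If $\bp=(1/2,1/2)$ and
$g=\sqrt{\epsilon_1\epsilon_2}$, the arithmetic--geometric mean
inequality gives
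\[
C\ge 50\sqrt2/g+2g\ge20\cdot2^{1/4}>23.
\]
The point $\bp=(1,0)$, $\be=(10,0)$ has $C=11+\sqrt{101}<22$. Thus no
optimum is uniform, and by symmetry some optimum has $p_1<1/2$. It
satisfies \eqref{eq:threshold} only after the two clients are relabeled.

\end{document}
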